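\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycoro}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Complexity Functional for $\alpha$-subexponential
Random Operators on Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random matrix with independent isotropic $\alpha$-subexponential rows,
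$0<\alpha\le2$, nearly preserves Euclidean norms on any set $T$ of small
complexity. Diao, Hu, Ulyanov and Wang bounded the distortion by
$K^{4/\alpha}(\gamma_\alpha(T)+\rad(T))$, where $K$ is the
$\psi_\alpha$-norm of the rows and $\gamma_\alpha$ is Talagrand's functional.

We replace $\gamma_\alpha$ by a smaller functional and prove that it is the
right one: for every bounded set $T$ and every moment, it equals the
worst-case distortion up to constants. We also replace $K^{4/\alpha}$ by the
optimal factor $K\log^{1/\alpha}(eK)$. The gain can be large. For the
$\ell_1^n$ ball, a complexity of at least $n^{1/\alpha-1/2}$ becomes
$\log^{1/\alpha}n$.

As an application, $s\log(en/s)\log^{2/\alpha-1}(en)$ rows suffice for the
restricted isometry property of order $s$, in place of
$(s\log(en/s))^{2/\alpha}$, and this order is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Dimension reduction, sketching and compressed sensing all need a random matrix
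that almost preserves the Euclidean norm on a prescribed set $T\subset\R^n$.
For a random matrix $A\in\R^{m\times n}$ with independent centered isotropic
rows and a fixed matrix $B$ with $m$ columns, the relevant distortion is
\[
\Delta_{B,A}(T):=\sup_{x\in T}\bigl|\|BAx\|_2-\|B\|_{HS}\|x\|_2\bigr|.
\]

For subgaussian rows its size is known. Liaw, Mehrabian, Plan and Vershynin
\cite{LMPV} bounded it, for $B=I_m$, by the Gaussian complexity of $T$. Jeong,
Li, Plan and Y{\i}lmaz \cite{JLPY} allowed a general $B$ and found the optimal
dependence $K\sqrt{\log K}$ on the subgaussian norm $K$ of the rows.
Recently, Diao, Hu, Ulyanov and Wang \cite[Theorem~1.1]{DHUW} treated rows
with $\psi_\alpha$-norm at most $K$, where $0<\alpha\le2$. They showed that,
with probability at least $1-Ce^{-u^\alpha}$,
\begin{equation}\label{eq:old}
\Delta_{B,A}(T)\le C(\alpha)K^{4/\alpha}\|B\|_{op}
\bigl(\gamma_\alpha(T)+u\rad(T)\bigr),
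\end{equation}
and they gave the corresponding bound in expectation. Here
$\rad(T)=\sup_{x\in T}\|x\|_2$.

Results for special sets indicate that $\gamma_\alpha$ is too large when
$\alpha<2$. For the sphere it has order $n^{1/\alpha}$, whereas the work of
Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} and of Tikhomirov
\cite{Tik} controls the singular values of $A$ by the longest row. For sparse
vectors and log-concave rows, nearly sharp bounds were obtained in
\cite{ALLPT}. These arguments use the geometry of the particular set.
Mendelson's theorem \cite{Men} applies to arbitrary classes of bounded
$\psi_1$-diameter, but it measures complexity in the $\psi_2$-metric, which
may be infinite here. We are left with the following question.
\begin{quote}
Which functional of an arbitrary set $T$ describes the largest distortion that
$\alpha$-subexponential rows can produce?
\end{quote}
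We answer it up to constants depending only on $\alpha$.

\subsection{The upper bound in the row-wise model}

A \emph{dictionary} is a finite or countable family $(\theta_j,\mu_j)$ of unit
vectors $\theta_j\in\R^n$, not necessarily distinct, and weights $\mu_j>0$
with $\sum_j\mu_j\le1$. Write $\log_+t=\log\max(t,1)$.

\begin{mydef}\label{def:Lambda}
Let $T\subset\R^n$ be bounded and $p\ge1$. Then $\Lambda_{\alpha,p}(T)$ is the
infimum of the numbers $\lambda>0$ for which there is a dictionary such that
every nonzero $x\in T$ has an expansion
\begin{equation}\label{eq:cost}
x=\sum_ja_j\theta_j\qquad\text{with}\qquad
\sum_j|a_j|\Bigl(p+\log_+\frac{|a_j|}{\mu_j\|x\|_2}\Bigr)^{1/\alpha}\le\lambda .
\end{equation}
\end{mydef}

We call the last sum the \emph{cost} of the expansion. Directly from the
definition, $\Lambda_{\alpha,p}$ is finite and positively homogeneous in $T$,
and
\begin{equation}\label{eq:basic}
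p^{1/\alpha}\rad(T)\le\Lambda_{\alpha,p}(T),\qquad
\Lambda_{\alpha,\tau p}(T)\le\tau^{1/\alpha}\Lambda_{\alpha,p}(T)
\quad(\tau\ge1).
\end{equation}

\begin{mytheo}[Upper bound]\label{thm:upper}
Let $\alpha\in(0,2]$ and $K\ge1$. Suppose that the rows of
$A\in\R^{m\times n}$ are independent, centered and isotropic, with
$\psi_\alpha$-norm at most $K$. Then for every fixed matrix $B$ with $m$
columns, every bounded $T\subset\R^n$ and every $p\ge1$,
\[
\bigl(\E\,\Delta_{B,A}(T)^p\bigr)^{1/p}
\le C(\alpha)\,K\log^{1/\alpha}(eK)\,\|B\|_{op}\,\Lambda_{\alpha,p}(T).
\]
Moreover, $\Delta_{B,A}(T)$ is at most the right-hand side with probability at
least $1-e^{-p}$.
\end{mytheo}

The new functional can be estimated by familiar ones.

\begin{myprop}\label{prop:compare}
Let $T\subset\R^n$ be bounded and $p\ge1$.
\begin{enumerate}
\item[(a)] If every $x\in T$ has the form $\sum_{l\ge1}w_lt_l$ with
$\sum_l|w_l|\le1$, then
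\[
\Lambda_{\alpha,p}(T)\le C(\alpha)\sup_{l\ge1}\,(p+\log l)^{1/\alpha}\|t_l\|_2 .
\]
\item[(b)] $\Lambda_{\alpha,p}(\conv T)\le
C(\alpha)\bigl(\gamma_\alpha(T)+p^{1/\alpha}\rad(T)\bigr)$.
\end{enumerate}
\end{myprop}

Taking $p=u^\alpha$ gives \eqref{eq:old} with a better constant and on the
whole convex hull.

\begin{mycoro}\label{cor:hull}
In the setting of Theorem~\ref{thm:upper}, for $u\ge1$, with probability at
least $1-e^{-u^\alpha}$,
\[
\Delta_{B,A}(\conv T)\le C(\alpha)K\log^{1/\alpha}(eK)\|B\|_{op}
\bigl(\gamma_\alpha(T)+u\rad(T)\bigr).
\]
\end{mycoro}

The distortion is not convex in $x$, and for $\alpha<2$ the functional
$\gamma_\alpha$ is far from stable under convex hulls. For instance,
\[
\Lambda_{\alpha,1}(B_1^n)\le C(\alpha)\log^{1/\alpha}(en),\qquad
\gamma_\alpha(B_1^n)\ge\gamma_\alpha(n^{-1/2}S^{n-1})
\ge c(\alpha)\,n^{1/\alpha-1/2}.
\]

\subsection{Optimality for every set}

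Our second result shows that no further reduction of the functional is
possible, for any set or any moment.

\begin{mytheo}[Lower bound]\label{thm:lower}
For each $\alpha\in(0,2]$ there are $K_0(\alpha)\ge1$ and $c(\alpha)>0$ with
the following properties.
\begin{enumerate}
\item[(a)] For every nonempty bounded $T\subset\R^n$ and every $p\ge1$, there
are $m$ and a random matrix $A\in\R^{m\times n}$ with i.i.d.\ symmetric
isotropic rows of $\psi_\alpha$-norm at most $K_0(\alpha)$ such that
\[
\PP\bigl(\Delta_{I_m,A}(T)\ge c(\alpha)\Lambda_{\alpha,p}(T)\bigr)
\ge c(\alpha)e^{-p}.
\]
\item[(b)] Let $n=1$ and $T=\{1\}$, so that $\Lambda_{\alpha,1}(T)=1$. For
every $K\ge e$ there is a matrix $A$ as in Theorem~\ref{thm:upper} with
$\E\,\Delta_{I_m,A}(T)\ge c(\alpha)K\log^{1/\alpha}(eK)$.
\end{enumerate}
\end{mytheo}

\begin{mycoro}\label{cor:minimax}
For every nonempty bounded $T\subset\R^n$ and every $p\ge1$,
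\[
c(\alpha)\Lambda_{\alpha,p}(T)\le
\sup_{m,B,A}\bigl(\E\,\Delta_{B,A}(T)^p\bigr)^{1/p}
\le C(\alpha)\Lambda_{\alpha,p}(T),
\]
where $\|B\|_{op}\le1$ and $A$ ranges over the matrices of
Theorem~\ref{thm:upper} with $K=K_0(\alpha)$.
\end{mycoro}

\begin{myrem}[On the meaning of optimality]
Like \eqref{eq:old}, our bound is uniform in $m$ and in the law of the rows,
and it is optimal among such bounds. A particular law may do better. The
factors depending on $T$ and on $K$ are each optimal; we do not claim that
their product is attained for every pair $(T,K)$. The column-wise model of
\cite{DHUW} is not considered here.
\end{myrem}

\subsection{Methodological remarks}

The proof of \eqref{eq:old} applies generic chaining to a bound on
$\psi_\alpha$-increments. We instead follow Bourgain \cite{Bou} and
\cite{ALPT,ALLPT} in separating the large coordinates of $Ax$ from the others.
The main new step, Lemma~\ref{lem:large}, bounds the Euclidean norm of the
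large coordinates uniformly over a convex hull, with no logarithmic loss. We
impose the large coordinates one at a time as constraints in an entropy
minimization problem. A coordinate of size $a$ raises the minimum by a
multiple of $a^2$, although its tail exponent is only $a^\alpha$.

Several ingredients come from elsewhere. Measuring progress by the Pythagorean
inequality for entropy projections \cite{Csi} is familiar from boosting
\cite{WLR}, and the union bound over short lists of rows is a sample
compression argument \cite{LW}. We use Maurey's sampling method \cite{Pis},
applied to restricted eigenvalues in \cite{RZ}, and the variational formula
for entropy, applied to covariance matrices in \cite{Zhi}. The improvement in
$K$ rests on a moment bound that extends \cite[Lemma~2.1]{JLPY}; the same
logarithmic factor occurs in the scalar inequalities discussed by Shen and Lv
\cite{SL}. The lower bound adapts the separation argument behind Pietsch's
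domination theorem; see Assouad \cite{Ass} for generalized summing operators.

Section~2 contains moment estimates and the proof of
Proposition~\ref{prop:compare}. Theorems~\ref{thm:upper} and~\ref{thm:lower}
are proved in Sections~3 and~4. Section~5 treats Johnson--Lindenstrauss
embeddings and the restricted isometry property.

\section{Preliminaries}

From now on, $c,C,C_1,\dots$ are positive constants depending only on
$\alpha$. Those without an index may change from line to line. We put
\[
L:=K\log^{1/\alpha}(eK).
\]
By homogeneity we assume $\|B\|_{op}=1$ in Sections~2 and~3, and we write
$h:=\|B\|_{HS}\ge1$. The rows of $A$ are $X_1,\dots,X_m$. Markov's inequality
is often used in the form $\PP(|Y|>e\|Y\|_{L^r})\le e^{-r}$.

\subsection{Moments of $\alpha$-subexponential variables}

For a random variable $\xi$ and a random vector $X$, let
\[
\|\xi\|_{\psi_\alpha}=\inf\{t>0:\E e^{|\xi/t|^\alpha}\le2\},\qquad
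\|X\|_{\psi_\alpha}=\sup_{\theta\in S^{n-1}}\|\ip X\theta\|_{\psi_\alpha}.
\]
Isotropy means $\E XX^\top=I_n$. We use the standard equivalence of
$\|\xi\|_{\psi_\alpha}$ and $\sup_{r\ge1}r^{-1/\alpha}\|\xi\|_{L^r}$.

\begin{mylem}\label{lem:mom}
If $\E\xi^2\le1$ and $\|\xi\|_{\psi_\alpha}\le K$, then
$\E\xi^k\le(CLk^{1/\alpha})^{k-2}$ for all even $k\ge2$.
\end{mylem}

\begin{proof}
Let $k\ge4$ and $s=\log(eK)$. H\"older's inequality for the measure
$\xi^2d\PP$ gives
\[
\E\xi^k\le\bigl(\E|\xi|^{2+s(k-2)}\bigr)^{1/s}\le(CLk^{1/\alpha})^{k-2+2/s}.
\]
Since $L^{1/s}\le C$, we have $(CLk^{1/\alpha})^{2/s}\le C^{k-2}$.
\end{proof}

\begin{mylem}\label{lem:sum}
Let $\gamma\ge1$, and let $Y_i$ be finitely many independent variables with
$\sum_i\E Y_i^k\le v(bk^\gamma)^{k-2}$ for all even $k\ge2$. Then, for
$r\ge2$,
\[
\Bigl\|\sum_i(Y_i-\E Y_i)\Bigr\|_{L^r}\le C(\gamma)\bigl(\sqrt{rv}+br^\gamma\bigr).
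\]
\end{mylem}

\begin{proof}
By symmetrization it suffices to bound $\sum_i\varepsilon_iY_i$, with
independent random signs $\varepsilon_i$, for even $r$. Expanding the power,
\[
\E\Bigl(\sum_i\varepsilon_iY_i\Bigr)^r\le\sum_{j=1}^{r/2}\frac{r!}{j!}
\sum_{\substack{k_1+\dots+k_j=r\\k_s\ge2\text{ even}}}\ \prod_{s=1}^j
\frac{v(bk_s^\gamma)^{k_s-2}}{k_s!}.
\]
We have $r!/j!\le r^{r-j}$, and
$(bk^\gamma)^{k-2}/k!\le e^k(br^{\gamma-1})^{k-2}$ for $2\le k\le r$. So each
of the at most $2^r$ terms is bounded by $e^r(rv)^j(br^\gamma)^{r-2j}$.
\end{proof}

The next lemma is a Hanson--Wright inequality that keeps track of the variance.

\begin{mylem}\label{lem:HW}
Let $\beta\in\{\alpha,2\}$ and $M\ge1$. Let $\zeta\in\R^m$ have independent
centered coordinates with $\E\zeta_i^k\le(Mk^{1/\beta})^{k-2}$ for all even
$k\ge2$. Put $Y=\|B\zeta\|_2^2-\E\|B\zeta\|_2^2$. Then, for $r\ge4$,
\begin{align}
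\|Y\|_{L^r}&\le C\bigl(Mhr^{1/\beta}+M^2r^{2/\beta}\bigr),\label{eq:HW1}\\
\bigl\|\|B\zeta\|_2\bigr\|_{L^r}&\le C\bigl(h+Mr^{1/\beta}\bigr),\label{eq:HW2}\\
\|Y\|_{L^r}&\le C\bigl(Mh\sqrt r+M^2r^{1+2/\beta}\sqrt h\bigr).\label{eq:HW3}
\end{align}
\end{mylem}

\begin{proof}
For fixed $z\in\R^m$ we have
\begin{equation}\label{eq:lin}
\|\ip z\zeta\|_{L^r}\le C\min\bigl\{Mr^{1/\beta}\|z\|_2,\
\sqrt r\|z\|_2+Mr^{1+1/\beta}\|z\|_\infty\bigr\}.
\end{equation}
The second bound is Lemma~\ref{lem:sum}. For the first, take $r$ even,
symmetrize, and compare term by term with a Gaussian sum: for even $k\le r$
and standard normal $g$, we have
$\E\zeta_i^k\le(CMr^{1/\beta-1/2})^k\E g^k$.

Let $G=B^\top B$, so that $\|G\|_{op}=1$ and $\|G\|_{HS}\le h$. For even $k$,
\[
\sum_i\E(G_{ii}\zeta_i^2)^k\le h^2\bigl(M(2k)^{1/\beta}\bigr)^{2k-2}
\le CM^2h^2(CM^2k^{2/\beta})^{k-2}.
\]
We apply Lemma~\ref{lem:sum} to the diagonal part of $Y$. For the rest we use
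the decoupling inequality
$\|\sum_{i\ne j}G_{ij}\zeta_i\zeta_j\|_{L^r}\le4\|\ip{G\zeta}{\zeta'}\|_{L^r}$,
where $\zeta'$ is an independent copy of $\zeta$
\cite[Theorem~6.1.1 and Remark~6.1.3]{Ver}. This gives
\begin{equation}\label{eq:dec}
\|Y\|_{L^r}\le C\bigl(Mh\sqrt r+M^2r^{2/\beta}\bigr)
+4\|\ip{G\zeta}{\zeta'}\|_{L^r}.
\end{equation}
Now $\|G\zeta\|_2\le\|B\zeta\|_2\le h+|Y|^{1/2}$. By the first bound in
\eqref{eq:lin}, the last term of \eqref{eq:dec} is at most
$CMr^{1/\beta}(h+\|Y\|_{L^r}^{1/2})$. Solving for $\|Y\|_{L^r}$ gives
\eqref{eq:HW1}, and \eqref{eq:HW2} follows. The same linear bound yields
\[
\bigl\|\|G\zeta\|_\infty\bigr\|_{L^r}
\le CMr^{1/\beta}\Bigl(\sum_j\|Ge_j\|_2^r\Bigr)^{1/r}
\le CMr^{1/\beta}h^{2/r}\le CMr^{1/\beta}\sqrt h .
\]
Using this, \eqref{eq:HW2} and the second bound of \eqref{eq:lin} in
\eqref{eq:dec}, we get \eqref{eq:HW3}.
\end{proof}

\subsection{Comparison with Talagrand's functionals}

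Recall that
\[
\gamma_\alpha(T)=\inf\sup_{x\in T}\sum_{j\ge0}2^{j/\alpha}\diam A_j(x).
\]
The infimum is over increasing sequences of partitions $\mathcal A_j$ of $T$
with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $A_j(x)$ is the
cell of $\mathcal A_j$ containing $x$.

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(a) Let $\lambda$ be the supremum and $r=\lambda p^{-1/\alpha}$, so that $T$
and all $t_l$ lie in $rB_2^n$. For $k\ge1$ let $P_k$ be the orthogonal
projection onto the span of $\{t_l:l\le e^k\}$. For every $k$, put in the
dictionary an orthonormal basis of this span, each vector with weight
$e^{-3k}$. Add the normalizations of the nonzero vectors $(I-P_k)t_l$,
$l>e^k$, with weights $l^{-3}$. The total weight is at most
$\sum_{k\ge1}e^{-2k}+\sum_{l\ge3}l^{-3}\log l<1$.

If $x\in T$ and $e^{-k}r<\|x\|_2\le e^{1-k}r$, write
$x=P_kx+\sum_{l>e^k}w_l(I-P_k)t_l$. The basis expansion of $P_kx$ costs at most
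$e^{k/2}\|x\|_2(p+3k)^{1/\alpha}\le C\lambda$. The other terms cost at most
$\sum_{l>e^k}|w_l|\|t_l\|_2(p+k+3\log l)^{1/\alpha}\le4^{1/\alpha}\lambda$.

(b) We use Talagrand's passage from chains to convex hulls \cite{Tal}. Let
$\lambda=\gamma_\alpha(T)+p^{1/\alpha}\rad(T)$ and $2^{j_0}\le p<2^{j_0+1}$.
Take nearly optimal partitions, fix a point in each cell, and let $\pi_jx$ be
the point of $A_j(x)$. Then $x=\sum_{j\ge j_0}v_j(x)$, where
$v_{j_0}(x)=\pi_{j_0}x$ and $v_j(x)=\pi_jx-\pi_{j-1}x$ for $j>j_0$. Moreover,
$\sum_j2^{j/\alpha}\|v_j(x)\|_2\le C\lambda$. Each $v_j$ takes at most
$2^{2^j}$ values. Rescale the nonzero ones to length $C\lambda2^{-j/\alpha}$
and list them, in order of $j$, as $t_1,t_2,\dots$. A vector $t_l$ from level
$j$ has $p+\log l\le C2^j$. Every point of $T$, and hence of $\conv T$, has
the form required in (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

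We work with the centered bilinear form
\[
Q(x,y):=\ip{BAx}{BAy}-h^2\ip xy,\qquad Q^*(U):=\sup_{x\in U}|Q(x,x)|.
\]
The basic case is a convex hull intersected with the unit ball.

\begin{mydef}
Let $q\ge\max(1,1/\alpha)$ and $q^{1/\alpha}\le R\le e^q$. A
\emph{$(q,R)$-system} is a finite or countable family of pairs
$(t_l,p_l)\in\R^n\times\R$, invariant under $t_l\mapsto-t_l$, such that
\[
p_l\ge q,\qquad\sum_le^{-p_l}\le1,\qquad\|t_l\|_2\le Rp_l^{-1/\alpha}.
\]
We write $x_w=\sum_lw_lt_l$ and
\[
W=\Bigl\{w:\ w_l\ge0,\ \sum_lw_l\le1,\ \|x_w\|_2\le1\Bigr\},\qquad
U=\{x_w:w\in W\}.
\]
\end{mydef}

The set $U$ is convex and symmetric, so polarization gives
$|Q(x,y)|\le2Q^*(U)$ on $U\times U$. Since $\alpha\le2$, the number
$d:=R^2q^{1-2/\alpha}$ satisfies
\begin{equation}\label{eq:d}
q\le d\le R^2,\qquad p_l\|t_l\|_2^2\le d\quad\text{for all }l .
\end{equation}
For $\tau\ge1$ we have $\tau^{1/\alpha}\le e^{(\tau-1)q}$. Hence
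$(t_l,\tau p_l)$ is a $(\tau q,\tau^{1/\alpha}R)$-system with the same set
$U$. We call this \emph{rescaling by $\tau$}.

\begin{myprop}\label{prop:system}
For every $(q,R)$-system, $\|Q^*(U)\|_{L^q}\le CLR(h+LR)$.
\end{myprop}

Every point of $U$ is a limit of points $x_w/\max(1,\|x_w\|_2)$ with $w$
finitely supported. By monotone convergence it suffices to treat finite
systems, and we do so in Sections~\ref{sec:large} and~\ref{sec:system}.

\subsection{The large coordinates}\label{sec:large}

For $w,u\in W$ define a weighted entropy and its divergence by
\[
F(w)=\sum_l\frac{w_l\log w_l-w_l}{p_l},\qquad
D(w,u)=\sum_l\frac{w_l\log(w_l/u_l)-w_l+u_l}{p_l},
\]
with the usual conventions at zero. Every summand of $D$ is nonnegative. The
function $F$ is continuous and strictly convex. Since
$-w_l\log w_l\le p_lw_l+e^{-p_l}$,
\begin{equation}\label{eq:range}
-3\le F\le0\quad\text{on }W.
\end{equation}
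If $u$ minimizes $F$ on a convex subset of $W$ containing $w$, then
\begin{equation}\label{eq:pyth}
D(w,u)\le F(w)-F(u).
\end{equation}
Indeed, the one-sided derivative $\sum_lp_l^{-1}(w_l-u_l)\log u_l$ of $F$ at
$u$ towards $w$ is nonnegative. In particular $u_l>0$ whenever $w_l>0$, and
this derivative equals $F(w)-F(u)-D(w,u)$.

Put $s(z,y)=(|\ip zy|/\|y\|_2)^\alpha$, with $s(z,0)=0$. Call $z\in\R^n$
\emph{regular} if $s(z,t_l)\le4p_l$ for all $l$. The next lemma says that a
typical row can have a large inner product with $x_w$ only if $w$ is far from
a given $u$.

\begin{mylem}\label{lem:step}
For $u\in W$ and $a\ge q^{1/\alpha}$ there is a set
$\mathcal G(u,a)\subset\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] If $\|X\|_{\psi_\alpha}\le1$, then
$\PP(X\notin\mathcal G(u,a))\le4e^{-10q}$.
\item[(ii)] If $z\in\mathcal G(u,a)$ is regular, $w\in W$ and
$D(w,u)\le a^2/R^2$, then $|\ip z{x_w}|\le C_1a$.
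\end{enumerate}
\end{mylem}

\begin{proof}
Let $\nu=qR^2/a^2$. For $w\in W$, let $\PP_w$ be the law of independent Poisson
variables $N_l$ with means $\nu w_l/p_l$, and put
$y=\nu^{-1}\sum_lN_lp_lt_l$. Define
\[
\mathcal G(u,a)=\Bigl\{z:\ \E_ue^{s(z,y)}\le e^{10q},\quad
\sum_lu_le^{s(z,t_l)}\le e^{10q}\Bigr\}.
\]
These conditions are Borel in $(u,z)$. Property (i) follows from Fubini's
theorem and Markov's inequality. Let $z$ and $w$ be as in (ii).

\textbf{Step 1: $\ip zy$ is small under $\PP_w$.}
The relative entropy of $\PP_w$ with respect to $\PP_u$ is $\nu D(w,u)\le q$.
The variational inequality for entropy gives
\[
\E_ws(z,y)\le q+\log\E_ue^{s(z,y)}\le11q .
\]
Also $\E_wy=x_w$, and by \eqref{eq:d},
\[
\E_w\|y\|_2^2=\|x_w\|_2^2+\frac1\nu\sum_lw_lp_l\|t_l\|_2^2
\le1+\frac d\nu\le2a^2q^{-2/\alpha}.
\]
So with $\PP_w$-probability at least $1-\frac14-\frac29>\frac12$ we have both
$s(z,y)\le44q$ and $\|y\|_2\le3aq^{-1/\alpha}$. On this event
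$|\ip zy|\le Ca$.

\textbf{Step 2: $\ip zy$ is close to its mean.}
Write $s_l=s(z,t_l)$. As $z$ is regular and $\alpha\le2$,
\[
|\ip z{t_l}|\le R(s_l/p_l)^{1/\alpha}\le CR(s_l/p_l)^{1/2}.
\]
Let $J=\{l:s_l>30q\}$. In the centered sum
$\ip z{y-x_w}=\sum_l(N_lp_l/\nu-w_l)\ip z{t_l}$, the terms with $l\notin J$
have total variance
\[
\frac1\nu\sum_{l\notin J}w_lp_l\ip z{t_l}^2\le\frac{CR^2q}\nu=Ca^2 .
\]
For $l\in J$ use Young's inequality
$w_ls_l/2\le w_l\log(w_l/u_l)-w_l+u_le^{s_l/2}$. Since $p_l\ge1$, $a\ge1$ and
$R\le e^q$, it gives
\[
\sum_{l\in J}\frac{w_ls_l}{2p_l}\le D(w,u)+e^{-15q}\sum_lu_le^{s_l}
\le\frac{a^2}{R^2}+e^{-5q}\le\frac{2a^2}{R^2}.
\]
By the Cauchy--Schwarz inequality, the sum over $J$ has first absolute moment
at most
\[
2\sum_{l\in J}w_l|\ip z{t_l}|
\le CR\Bigl(\sum_{l\in J}\frac{w_ls_l}{p_l}\Bigr)^{1/2}\le Ca .
\]
Thus $|\ip z{y-x_w}|\le Ca$ with $\PP_w$-probability at least $1/2$. This event
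meets the event of Step~1, and (ii) follows.
\end{proof}

We enlarge $C_1$ so that $C_1\ge4^{1/\alpha}$.

\begin{mylem}\label{lem:large}
Let $Z_1,\dots,Z_N$ be independent random vectors with
$\|Z_i\|_{\psi_\alpha}\le1$, where $N\le e^q$. With probability at least
$1-2e^{-q}$,
\[
\sup_{x\in U}\sum_{i=1}^N\ip{Z_i}x^2\,
\one\bigl\{|\ip{Z_i}x|>2C_1q^{1/\alpha}\bigr\}\le96\,C_1^2R^2 .
\]
\end{mylem}

\begin{proof}
\textbf{Step 1: The good event.}
All $Z_i$ are regular, except with probability at most
$2N\sum_le^{-4p_l}\le2e^{-2q}\le e^{-q}$. When they are,
$|\ip{Z_i}x|\le C_1R$ on $U$.

Let $\mathcal L=\{2^kq^{1/\alpha}:k=0,1,\dots\}\cap[0,R]$, so that
$|\mathcal L|\le1+\log_2R\le e^q$. A \emph{record} of length $j\ge0$ is a list
$\sigma=(i_k,\epsilon_k,a_k)_{k\le j}$ of distinct indices $i_k\le N$, signs
$\epsilon_k$ and levels $a_k\in\mathcal L$. There are at most $(2e^{2q})^j$
such records. Put
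\[
W_\sigma=\{w\in W:\ \epsilon_k\ip{Z_{i_k}}{x_w}\ge2C_1a_k\text{ for all }k\le j\}.
\]
Let $u_\sigma$ be the unique minimizer of $F$ on this compact convex set, and
let $u_\sigma=0$ if the set is empty. Then $u_\sigma$ is a measurable function
of the vectors $Z_{i_1},\dots,Z_{i_j}$.

Call an index $i$ not listed in $\sigma$ \emph{bad for $\sigma$} if
$Z_i\notin\mathcal G(u_\sigma,a)$ for some $a\in\mathcal L$. Conditionally on
the listed vectors, these events are independent, and each has probability at
most $4e^{-9q}$. So more than $j$ indices are bad for $\sigma$ with probability
at most $(4e^{-8q})^{j+1}$. Since
\[
\sum_{j\ge0}(2e^{2q})^j(4e^{-8q})^{j+1}\le e^{-q},
\]
we may assume that all $Z_i$ are regular and that, for every $j$, every record
of length $j$ has at most $j$ bad indices.

\textbf{Step 2: Building a record.}
Fix $w\in W$ and $x=x_w$. Let $z_1\ge\dots\ge z_r$ be those numbers
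$|\ip{Z_i}x|$ that exceed $2C_1q^{1/\alpha}$. Starting from the empty record
$\sigma_0$, we construct records $\sigma_j$ of length $j$ with
$w\in W_{\sigma_j}$.

Suppose that $\sigma_j$ is given and $2j+1\le r$. Among the indices that
correspond to $z_1,\dots,z_{2j+1}$, at most $j$ are listed in $\sigma_j$ and at
most $j$ are bad for it. Choose another one, $i$. Choose $a\in\mathcal L$ with
$2C_1a\le|\ip{Z_i}x|<4C_1a$. Append $(i,\operatorname{sign}\ip{Z_i}x,a)$ to
$\sigma_j$ to obtain $\sigma_{j+1}$. Then
$w\in W_{\sigma_{j+1}}\subset W_{\sigma_j}$.

Write $u=u_{\sigma_j}$ and $u'=u_{\sigma_{j+1}}$. We have
$Z_i\in\mathcal G(u,a)$ and $|\ip{Z_i}{x_{u'}}|\ge2C_1a$. Therefore
Lemma~\ref{lem:step}(ii) and \eqref{eq:pyth} force
\[
F(u')-F(u)\ge D(u',u)>\frac{a^2}{R^2}\ge\frac{z_{2j+1}^2}{16C_1^2R^2}.
\]
Summing over $j$ and using \eqref{eq:range}, we get
$\sum_jz_{2j+1}^2\le48C_1^2R^2$. By monotonicity, the terms with even index
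contribute no more than this.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:system}}\label{sec:system}

\textbf{Step 1: Discretization.}
Define
\[
H=\{t_l:p_l>d\},\qquad
S=B_2^n\cap\Bigl\{\frac1{14d}\sum_ln_lp_lt_l:\ n_l\in\mathbb Z_{\ge0},\
\sum_ln_lp_l\le14d\Bigr\}.
\]
Both sets lie in $U$; for $H$ this follows from \eqref{eq:d}. Also $0\in S$ and
\[
|S|\le e^{14d}\prod_l(1-e^{-p_l})^{-1}\le e^{14d+2}\le e^{16d}.
\]
We claim that
\begin{equation}\label{eq:hull}
U\subset30\conv(S\cup H).
\end{equation}
For $w\in W$ write $x_w=x'+x''$, where $x''=\sum_{p_l>d}w_lt_l$. Then
$x''\in\conv(H\cup\{0\})$ and $\|x'\|_2\le2$. For $p_l\le d$ take independent
Poisson variables $N_l$ with means $dw_l/p_l$, and put
\[
y=\frac1d\sum_{p_l\le d}N_lp_lt_l,\qquad
\rho=\max\Bigl(\|y\|_2,\ \frac1d\sum_{p_l\le d}N_lp_l\Bigr).
\]
Then $\E y=x'$ and $y\in\rho U$. By \eqref{eq:d}, the two entries of the
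maximum have second moments at most $5$ and $2$. Hence
$\E\rho\one\{\rho>14\}\le1/2$, and $\E y\one\{\rho>14\}\in\frac12U$. If
$\rho\le14$, then $y\in14S$. Thus $U\subset15\conv(S\cup H)+\frac12U$, and
iteration proves \eqref{eq:hull}. By bilinearity,
\begin{equation}\label{eq:reduce}
Q^*(U)\le900\max_{x,y\in S\cup H}|Q(x,y)|.
\end{equation}

\textbf{Step 2: Pairs that meet $H$.}
For $\|x\|_2\le1$, Lemma~\ref{lem:mom} allows us to apply Lemma~\ref{lem:HW} to
$\zeta=Ax$ with $\beta=\alpha$ and $M=CL$. For each $l$ with $p_l>d$, let
$S_l=S\cup\{t_j:d<p_j\le p_l\}$. Then $|S_l|\le2e^{16p_l}$. Use \eqref{eq:HW1},
polarization and \eqref{eq:HW2} with $r=20p_l$. Outside an event of
probability at most $3\sum_le^{-4p_l}\le e^{-q}$, for all such $l$ and all
$y\in S_l$,
\[
|Q(t_l,y)|\le C\|t_l\|_2\bigl(Lhp_l^{1/\alpha}+L^2p_l^{2/\alpha}\bigr),\qquad
\|BAt_l\|_2\le C\|t_l\|_2\bigl(h+Lp_l^{1/\alpha}\bigr).
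\]
If $Lp_l^{1/\alpha}\le h$, the first bound is at most $CLRh$. Otherwise
$h\|t_l\|_2\le LR$ and $\|BAt_l\|_2\le CLR$, and we use the Cauchy--Schwarz
inequality with $\|BAy\|_2\le h+Q^*(U)^{1/2}$. In both cases we obtain
\begin{equation}\label{eq:H}
|Q(x,y)|\le CLR\bigl(h+Q^*(U)^{1/2}\bigr)\qquad(x\in H,\ y\in S\cup H).
\end{equation}

\textbf{Step 3: Pairs in $S$.}
Let $S'=\{(x\pm y)/2:x,y\in S\}\subset U$, so that $|S'|\le e^{33d}$. By
polarization it suffices to show that, with probability at least $1-4e^{-q}$,
\begin{equation}\label{eq:S}
\max_{x\in S'}|Q(x,x)|\le CLR(h+LR).
\end{equation}
Put $r=34d\le34R^2$. An $L^r$ bound for each $x\in S'$ gives, up to a factor
$e$, a simultaneous bound on $S'$ with probability at least $1-e^{-q}$. If
$h\ge L^2R^{2+8/\alpha}$, then \eqref{eq:HW3} gives
\[
\|Q(x,x)\|_{L^r}\le C\bigl(LRh+L^2R^{2+4/\alpha}\sqrt h\bigr)\le CLRh,
\]
and \eqref{eq:S} follows. Assume from now on that $h<L^2R^{2+8/\alpha}$.

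Let $b_1,\dots,b_m$ be the columns of $B$, and put
\[
\delta=h^{-1}R^{-4/\alpha},\qquad I=\{i:\|b_i\|_2\ge\delta\},\qquad
N_0=h^2/\delta^2 .
\]
Then $|I|\le N_0$. Since $R\le e^q$, we have $N_0\le e^{\tau q}$ for
$\tau=C\log(eK)\ge1$. Let $\kappa=C_2K(\tau q)^{1/\alpha}$, with $C_2\ge2C_1$.
For $x\in S'$ write $\xi_i=\ip{X_i}x$. If $C_2$ is large enough, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tailvar}
\E\xi_i^2\one\{|\xi_i|>\kappa\}\le CK^2e^{-C_2^\alpha\tau q/2}\le1/N_0 .
\end{equation}
Note that $\kappa\le CLq^{1/\alpha}$. Split $\xi_i=\zeta_i+\eta_i$, where
$\zeta_i$ and $\eta_i$ are the centered versions of
$\xi_i\one\{|\xi_i|\le\kappa\}$ and $\xi_i\one\{|\xi_i|>\kappa\}$.

\emph{Large coordinates in $I$.}
Apply Lemma~\ref{lem:large} to the vectors $X_i/K$, $i\in I$, and to the system
rescaled by $\tau$. By \eqref{eq:tailvar}, centering contributes at most
$(|I|/N_0)^{1/2}\le1$. So with probability at least $1-2e^{-q}$, for all
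$x\in S'$,
\[
\Bigl\|\sum_{i\in I}\eta_ib_i\Bigr\|_2\le\Bigl(\sum_{i\in I}\eta_i^2\Bigr)^{1/2}
\le CK\tau^{1/\alpha}R+1\le CLR .
\]

\emph{Large coordinates outside $I$.}
Lemma~\ref{lem:sum} applies to $Y_i=\|b_i\|_2^2\eta_i^2$, $i\notin I$, with
$v=CK^4\delta^2h^2$, $b=CK^2\delta^2$ and $\gamma=2/\alpha$. Together with
symmetrization and the Khintchine--Kahane inequality, it gives
\[
\Bigl\|\,\Bigl\|\sum_{i\notin I}\eta_ib_i\Bigr\|_2\Bigr\|_{L^r}^2
\le Cr\Bigl\|\sum_{i\notin I}Y_i\Bigr\|_{L^r}
\le Cr\Bigl(\frac{h^2}{N_0}+K^2\delta hr^{2/\alpha}\Bigr)\le CK^2R^2 .
\]
Hence $\|B\eta\|_2\le CLR$ on all of $S'$, with probability at least
$1-3e^{-q}$.

\emph{Truncated coordinates.}
By \eqref{eq:tailvar}, $\|x\|_2^2-2/N_0\le\E\zeta_i^2\le\|x\|_2^2$. For even
$k\ge4$, Lemma~\ref{lem:mom} gives
\[
\E\zeta_i^k\le2^k\min(CLk^{1/\alpha},\kappa)^{k-2}\le(M\sqrt k)^{k-2},\qquad
M=CLq^{1/\alpha-1/2}.
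\]
Our choice of $d$ makes $M\sqrt r\le CLR$. So \eqref{eq:HW1} with $\beta=2$
shows that, with probability at least $1-e^{-q}$, for all $x\in S'$,
\[
\bigl|\|B\zeta\|_2^2-h^2\|x\|_2^2\bigr|\le CLR(h+LR).
\]
Since $|\|BAx\|_2^2-\|B\zeta\|_2^2|\le\|B\eta\|_2(2\|B\zeta\|_2+\|B\eta\|_2)$,
this proves \eqref{eq:S}.

\textbf{Step 4: Conclusion.}
By \eqref{eq:reduce}, \eqref{eq:H} and \eqref{eq:S}, with probability at least
$1-5e^{-q}$ we have $Q^*(U)\le CLR(h+LR+Q^*(U)^{1/2})$, and hence
$Q^*(U)\le CLR(h+LR)$. Applying this to the system rescaled by an arbitrary
$\tau\ge1$, we get
\[
\PP\bigl(Q^*(U)>C\tau^{2/\alpha}LR(h+LR)\bigr)\le5e^{-\tau q}.
\]
Integration of this tail proves the proposition. \qed

\subsection{From convex hulls to arbitrary sets}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\lambda>\Lambda_{\alpha,p}(T)$ and a dictionary for which \eqref{eq:cost}
holds. Increasing the weights lowers the cost, so we may assume
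$\sum_j\mu_j=1$. By \eqref{eq:basic}, the shells
\[
T_k=\{x\in T:\ e^{-k}\lambda<\|x\|_2\le e^{1-k}\lambda\},\qquad k\ge1,
\]
cover $T\setminus\{0\}$. Fix a nonempty shell. Put
$V=\{x/\|x\|_2:x\in T_k\}$ and $q=p+k$.

\textbf{Step 1: Replacing $p$ by $q$.}
Each $y\in V$ has an expansion $y=\sum_ja_j\theta_j$ with
$\sum_j|a_j|(p+\log_+(|a_j|/\mu_j))^{1/\alpha}\le e^k$. Separating the indices
with $|a_j|\le e^{k/2}\mu_j$ from the others, we find
$k^{1/\alpha}\sum_j|a_j|\le k^{1/\alpha}e^{k/2}+2^{1/\alpha}e^k$. Therefore
\begin{equation}\label{eq:qcost}
\sum_j|a_j|\bigl(q+\log_+(|a_j|/\mu_j)\bigr)^{1/\alpha}\le R:=C_3e^k .
\end{equation}
In particular $R\ge q^{1/\alpha}$.

\textbf{Step 2: Sampling a system.}
For $i\ge0$ let $P_i=2^iq$ and $N_i=\lceil e^{6P_i}\rceil$. Draw independent
indices $j(i,r)$, $1\le r\le N_i$, with law $(\mu_j)$, independently of $A$.
Draw a second, independent sample of the same kind, and denote the pair of
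samples by $\omega$. Consider the pairs
\[
\bigl(\pm RP_i^{-1/\alpha}\theta_{j(i,r)},\ \tau P_i\bigr)
\]
from both samples. If $\tau\ge2$ is a large enough constant depending on
$\alpha$, they form a $(\tau q,\tau^{1/\alpha}R)$-system for every $\omega$.
Let $U_\omega$ be its set $U$.

Fix $y\in V$ and its expansion. Put $f_i(j)=a_j/\mu_j$ if
$P_i\le q+\log_+(|a_j|/\mu_j)<2P_i$, and $f_i(j)=0$ otherwise. Then
$|f_i|\le e^{2P_i}$. From the first sample define
\[
\hat y=\sum_i\frac1{N_i}\sum_{r}f_i(j(i,r))\,\theta_{j(i,r)},\qquad
\ell=\frac1R\sum_i\frac{P_i^{1/\alpha}}{N_i}\sum_r|f_i(j(i,r))| .
\]
By \eqref{eq:qcost}, $\E_\omega\ell\le1$. So both series converge absolutely
almost surely, and $\E_\omega\hat y=y$. Each average over $r$ differs from its
mean by at most $e^{2P_i}N_i^{-1/2}\le e^{-P_i}$ in $L^2$. Hence
$\rho=\max(\ell,\|\hat y\|_2)$ satisfies $\E_\omega\rho^2\le C$. By
construction, $\hat y\in\rho U_\omega$.

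Define $\hat y'$ and $\rho'$ from the second sample. For fixed $A$,
independence and the Cauchy--Schwarz inequality give
\[
|Q(y,y)|=|\E_\omega Q(\hat y,\hat y')|\le2\,\E_\omega\bigl[\rho\rho'Q^*(U_\omega)\bigr]
\le C\bigl(\E_\omega Q^*(U_\omega)^2\bigr)^{1/2}.
\]
The right-hand side does not depend on $y$. By Jensen's inequality, Fubini's
theorem and Proposition~\ref{prop:system},
\[
\|Q^*(V)\|_{L^{2q}}\le CLR(h+LR).
\]

\textbf{Step 3: Summing over the shells.}
For a unit vector $y$,
\[
\bigl|\|BAy\|_2-h\bigr|\le\min\bigl(|Q(y,y)|/h,\ |Q(y,y)|^{1/2}\bigr).
\]
Use the first bound if $h\ge LR$ and the second otherwise. With probability at
least $1-e^{-2(p+k)}$ we get
\[
\Delta_{B,A}(T_k)\le e^{1-k}\lambda\cdot CLR\le CL\lambda .
\]
The failure probabilities sum to less than $e^{-p}$, which proves the tail
bound. Apply it with $\tau p$ in place of $p$, for all $\tau\ge1$, and use
\eqref{eq:basic}. Integration gives the moment bound.
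\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The proof rests on an alternative: either one row can be large on a set, or
the set has a good dictionary.

\begin{mylem}\label{lem:alt}
There are $K_0\ge1$ and $c_0\in(0,1]$, depending only on $\alpha$, such that
for every $q\ge2$ and every nonempty $V\subset\R^n\setminus\{0\}$ at least one
of the following holds.
\begin{enumerate}
\item[(A)] There is a symmetric isotropic random vector $X$ with
$\|X\|_{\psi_\alpha}\le K_0$ and
$\PP(\sup_{x\in V}|\ip Xx|\ge c_0)\ge e^{-q}/2$.
\item[(B)] There is a dictionary in which every $x\in V$ has an expansion
$x=\sum_ja_j\theta_j$ with
\begin{equation}\label{eq:B}
\sum_j|a_j|\log^{1/\alpha}\bigl(e^q+|a_j|/\mu_j\bigr)\le3^{1/\alpha}.
\end{equation}
\end{enumerate}
\end{mylem}

\begin{proof}
Let $\theta_1,\dots,\theta_N$ be a $1/2$-net of $S^{n-1}$, and let
\[
\mathcal Y=\{y\in\R^n:\ |\ip xy|\ge1\text{ for some }x\in V\}.
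\]
Let $\mathcal C\subset\R^N$ be the convex hull of the vectors
$(\exp|\ip y{\theta_j}|^\alpha)_{j\le N}$, $y\in\mathcal Y$.

\textbf{Case 1: $\mathcal C$ meets $(-\infty,e^q)^N$.}
Then there is a finitely supported random vector $Y\in\mathcal Y$ with
$\E\exp|\ip Y{\theta_j}|^\alpha<e^q$ for all $j$. Let $X_0=\chi Y$, where
$\chi$ is independent of $Y$, equals each of $\pm1$ with probability
$e^{-q}/2$, and is zero otherwise. Then
$\|\ip{X_0}{\theta_j}\|_{\psi_\alpha}\le1$. The net bound for the seminorms
$\theta\mapsto\|\ip{X_0}\theta\|_{L^r}$ gives $\|X_0\|_{\psi_\alpha}\le C$. In
particular the covariance matrix $\Sigma$ of $X_0$ satisfies
$c_0^2\Sigma\preceq I_n$ for a suitable $c_0$. With an independent standard
Gaussian vector $g$, put
\[
X=c_0X_0+(I_n-c_0^2\Sigma)^{1/2}g .
\]
This vector is symmetric and isotropic, with bounded $\psi_\alpha$-norm. Given
$Y$ and $\chi\ne0$, pick $x\in V$ with $|\ip xY|\ge1$. By the symmetry of $g$,
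we have $|\ip Xx|\ge c_0$ with conditional probability at least $1/2$. So (A)
holds.

\textbf{Case 2: the two sets are disjoint.}
A separating functional is bounded above on $(-\infty,e^q)^N$, so its
coefficients are nonnegative. After normalization we get a probability vector
$\mu$ with
\begin{equation}\label{eq:sep}
\sum_j\mu_j\exp|\ip y{\theta_j}|^\alpha\ge e^q\qquad\text{for all }y\in\mathcal Y.
\end{equation}
Discard the indices with $\mu_j=0$. Let $\mathcal K$ be the set of sums
$\sum_ja_j\theta_j$ satisfying \eqref{eq:B}. Put $\ell=\log(e^q+f)$. On
$[0,\infty)$, the second derivative of $f\mapsto f\ell^{1/\alpha}$ has the sign
of $\ell(2e^q+f)+(1/\alpha-1)f>0$. Hence $\mathcal K$ is convex. It is also
compact and contains $0$.

Suppose that some $x\in V$ is not in $\mathcal K$. Then there is $y$ with
$\ip xy=1>\max_{v\in\mathcal K}\ip vy$. In particular $y\in\mathcal Y$. Let
$E_t=\{j:|\ip y{\theta_j}|^\alpha\ge t\}$. There is $t\ge q/2$ with
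$\mu(E_t)\ge e^{-2t}$, since otherwise the sum in \eqref{eq:sep} would be at
most
\[
e^{q/2}+\int_{q/2}^\infty e^t\mu(E_t)\,dt\le e^{q/2}+e^{-q/2}<e^q .
\]
For this $t$ set
\[
a_j=\frac{\mu_j\one\{j\in E_t\}\operatorname{sign}\ip y{\theta_j}}
{t^{1/\alpha}\mu(E_t)} .
\]
Then $\sum_j|a_j|=t^{-1/\alpha}$. As $t\ge1$, we also have
$e^q+|a_j|/\mu_j\le2e^{2t}\le e^{3t}$. So $v=\sum_ja_j\theta_j$ lies in
$\mathcal K$. But $\ip vy\ge1$, a contradiction. Thus $V\subset\mathcal K$,
which is (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The case $T=\{0\}$ is trivial. Otherwise rescale $T$ so that
$\Lambda_{\alpha,p}(T)=C_4$, a large constant chosen below. It suffices to
obtain distortion at least $c_0/2$ with probability at least $ce^{-p}$. If some
$x\in T$ has $\|x\|_2>c_0/2$, a single standard Gaussian row does this.
Otherwise $T\setminus\{0\}$ is covered by the shells
\[
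T_k=\{x\in T:\ e^{-k}<2\|x\|_2/c_0\le e^{1-k}\},\qquad k\ge1 .
\]
Apply Lemma~\ref{lem:alt} to each nonempty $T_k$, with $q=p+k$.

Suppose that (B) always holds. Merge the dictionaries, multiplying the weights
of the $k$th one by $2^{-k}$. For $x\in T_k$,
\[
p+\log_+\frac{2^k|a_j|}{\mu_j\|x\|_2}
\le p+2k+\log\frac2{c_0}+\log_+\frac{|a_j|}{\mu_j}
\le C\log\Bigl(e^{p+k}+\frac{|a_j|}{\mu_j}\Bigr).
\]
Hence $\Lambda_{\alpha,p}(T)\le C$, which is false for large $C_4$.

So (A) holds for some $k$. Let $A$ have $m=\lceil e^{k-1}\rceil$ independent
rows distributed as $X$. Since $m\le e^{2k-2}$, we have
$\sqrt m\|x\|_2\le c_0/2$ on $T_k$. With probability at least
$1-\exp(-me^{-p-k}/2)\ge ce^{-p}$, some row satisfies
$\sup_{x\in T_k}|\ip{X_i}x|\ge c_0$. On this event
$\Delta_{I_m,A}(T)\ge c_0/2$.

(b) Let the entries $\xi_i$ of $A\in\R^{m\times1}$ be independent, equal to
each of $\pm L$ with probability $L^{-2}/2$, and zero otherwise; compare
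\cite[Proposition~4.5]{JLPY}. Then $\E\xi_i^2=1$ and
$\E e^{|\xi_i/K|^\alpha}\le1+eK/L^2\le2$. By the central limit theorem,
$(\sum_i\xi_i^2)^{1/2}-\sqrt m$ converges in law to $N(0,(L^2-1)/4)$. By
Fatou's lemma, its first absolute moment is at least $cL$ for large $m$.
\end{proof}

\section{Applications}

\subsection{Johnson--Lindenstrauss embeddings}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:compare}(a) immediately give
an embedding of all well-conditioned combinations of a finite set.

\begin{mycoro}
Let $A$ and $B\ne0$ be as in Theorem~\ref{thm:upper}. Let
$v_1,\dots,v_N\in S^{n-1}$, $\rho,p\ge1$ and $\varepsilon\in(0,1)$. Suppose that
\[
\|B\|_{HS}^2/\|B\|_{op}^2\ge C\varepsilon^{-2}L^2\rho^2(p+\log N)^{2/\alpha}.
\]
Then, with probability at least $1-e^{-p}$, every $x=\sum_lw_lv_l$ with
$\sum_l|w_l|\le\rho\|x\|_2$ satisfies
\[
(1-\varepsilon)\|x\|_2\le\|BAx\|_2/\|B\|_{HS}\le(1+\varepsilon)\|x\|_2 .
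\]
\end{mycoro}

\subsection{The restricted isometry property}

For $1\le s\le n$, let $\Sigma_s$ be the set of unit vectors in $\R^n$ with at
most $s$ nonzero coordinates, and let
\[
\delta_s=\sup_{x\in\Sigma_s}\bigl|m^{-1}\|Ax\|_2^2-1\bigr| .
\]
The bounds on $\delta_s$ in \cite[Section~5.2]{DHUW} and
\cite[Section~5.1]{DSUW} need $m$ of order $(s\log(en/s))^{2/\alpha}$. For
log-concave rows, \cite[Theorem~1.4]{ALLPT} needs order
$s\log^2(2n/s)\log\log(3s)$. The next result finds the exact worst-case order
under the $\psi_\alpha$ assumption alone.

\begin{myprop}\label{prop:rip}
\begin{enumerate}
\item[(a)] Let $A$ be as in Theorem~\ref{thm:upper}, $\delta\in(0,1)$ and
$p\ge1$. If
\[
m\ge C\delta^{-2}K^2\log^{2/\alpha}(eK)\,
\Bigl(s\log\frac{en}s+p\Bigr)(p+\log n)^{2/\alpha-1},
\]
then $\delta_s\le\delta$ with probability at least $1-e^{-p}$.
\item[(b)] If $1\le m\le c\,s\log(en/s)\log^{2/\alpha-1}(en)$, there is such a
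matrix with $K\le C$ and $\PP(\delta_s\ge1)\ge1/4$.
\end{enumerate}
\end{myprop}

\begin{proof}
Put $d=s\log(en/s)$, and note that $d\ge\log(en)$.

(a) Let $q=p+\log n$. By Theorem~\ref{thm:upper} it suffices to prove
\begin{equation}\label{eq:sparse}
\Lambda_{\alpha,p}(\Sigma_s)\le C\sqrt{d+p}\;q^{1/\alpha-1/2}.
\end{equation}
Let $r=\min(s,\lceil q/\log(en/s)\rceil)$. Then $r\log(en/s)\le2q$ and
$s/r\le\max(1,d/q)\le(d+p)/q$. Divide the coordinates into at most
$\lceil s/r\rceil$ blocks, each of size at most $\lceil nr/s\rceil$. For every
nonempty set of at most $r$ coordinates inside one block, take a $1/2$-net of
the corresponding unit sphere with at most $5^r$ points. The union
$\mathcal N$ of these nets has at most $n(10en/s)^r\le e^{Cq}$ points.

Every $x\in\Sigma_s$ is a sum of at most $3s/r$ disjointly supported vectors,
each supported on one such set. Their norms add up to at most $\sqrt{3s/r}$.
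Hence $\Sigma_s\subset2\sqrt{3s/r}\,\conv(\pm\mathcal N)$.
Proposition~\ref{prop:compare}(a) gives
$\Lambda_{\alpha,p}(\Sigma_s)\le C\sqrt{s/r}\,q^{1/\alpha}$, and
\eqref{eq:sparse} follows.

(b) If $c$ is small, the hypothesis forces $n$ to be large. If $m<s$, then
$\delta_s\ge1$ for every matrix, so assume $m\ge s$. It suffices that, with
probability at least $1/4$, the $s$ largest squared entries of some row add up
to at least $c'd\log^{2/\alpha-1}(en)$, where $c'=c'(\alpha)>0$. For
$c\le c'/2$ this sum is at least $2m$.

If $s\le\sqrt n$, take i.i.d.\ symmetric entries $\xi$ with
$\PP(|\xi|>t)=e^{-(t/b)^\alpha}$, where $b$ makes the variance one. The rows
have bounded $\psi_\alpha$-norm by \eqref{eq:lin}. The binomial law with
parameters $(n,s/n)$ has median $s$. So with probability at least $1/2$, the
first row has $s$ entries of absolute value at least $b\log^{1/\alpha}(n/s)$.
This is enough, because $\log(n/s)\ge\frac12\log n$.

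If $s>\sqrt n$, take $X_i=bE_i^{1/\alpha-1/2}g_i$. Here the $E_i$ are standard
exponential variables, the $g_i$ are standard Gaussian vectors, all are
independent, and $b$ ensures isotropy. Taking moments shows that
$\|X_i\|_{\psi_\alpha}\le C$. With probability at least $1/2$, the largest
$E_i$ is at least $\log m\ge\frac12\log n$. Apply the median argument to the
corresponding $g_i$, with $\min(s,\lfloor n/2\rfloor)$ in place of $s$. With
conditional probability at least $1/2$, its $s$ largest squared coordinates add
up to at least a constant multiple of $d$.
\end{proof}

\end{document}
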